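# UNDECIDABILITY AND ALGEBRAIC UNSOLVABILITY OF LOCAL OPTIMALITY IN CONTROL PROBLEMS WITH MANY BOUNDED STATE VARIABLES

Claude

*Autonomous unpublished manuscript*

Control-affine problems with $s$ controls ranging over a cube and $s$ state constraints of first order are studied along regular boundary extremals (r.b.e.). On an r.b.e. all constraints are active, the control is interior, and the maximum principle holds in normal form with unique, strictly positive multipliers. The question is whether an r.b.e. is a strong local minimum. For rational affine families of bilinear functionals, with $s$ unrestricted, the parameter sets on which the answer is positive are exactly the convex sets defined by recursively enumerable systems of rational linear inequalities. Hence the question is undecidable, even for one fixed linear control system. For $s\ge 23$ and state dimension greater than $s$, every semialgebraic or subanalytic pointwise test involving finitely many derivatives of the data gives the wrong answer on an open set of problems. Necessary and sufficient conditions of this kind therefore cannot meet, even generically.

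## 1. Optimal Control Problem

The problem under study is

$$\varphi(x(t_1))\to\inf,\tag{1.1}$$

$$\dot x=f(x,u,t)=f_0(x,t)+\sum_{j=1}^s u_jf_j(x,t),\qquad x(t_0)=x^0,\quad u\in U=[0,1]^s,\tag{1.2}$$

$$g(x(t),t)\le 0\qquad(t\in[t_0,t_1]).\tag{1.3}$$

Here $x\in R^n$, $g\in R^s$, the data are $C^\infty$, and controls are measurable. We write $F=(f_1,\dots,f_s)$ and $G=g_x$. A prime denotes transposition, $\mathbf 1$ is the vector of ones, and $|z|=\sum|z_i|$. Vector inequalities are componentwise.

A local minimum is *weak*, *$L_1$-local* or *strong* according as the competing admissible processes are close in the $L_\infty$ norm of $u$, the $L_1$ norm of $u$, or the uniform norm of $x$. Each of these properties implies the preceding one.

Let $(\bar x,\bar u)$ be an admissible process along which $g=0$ and $\det GF\ne0$ for all $t$. Its control is the smooth function

$$\bar u=-(GF)^{-1}(g_t+Gf_0).\tag{1.4}$$

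If $\bar u$ is interior, the normal maximum principle requires a row vector $\psi(t)$ and multipliers $m(t)\ge0$, $\lambda\ge0$ with

$$\dot\psi=-\psi f_x-m'G,\qquad \psi F=0,\qquad \psi(t_1)=\varphi_x+\lambda'G.\tag{1.5}$$

Apart from the sign conditions, (1.5) has exactly one solution. Indeed, the relation $\psi F=0$ is equivalent to

$$\lambda'=-\varphi_xF(GF)^{-1}\big|_{t_1},\qquad m'=\psi\,(F_t+F_xf-f_xF)(GF)^{-1},\tag{1.6}$$

and what remains is a linear equation for $\psi$. We call the process an **r.b.e.** if $\bar u(t)\in\operatorname{int}U$ and $m(t)>0$ for all $t$, and $\lambda>0$.

Volin /1/ used penalty functions to obtain a maximum principle in normal form for generalized solutions. He showed that it is also sufficient when $f=a(t)x+b(u,t)$ and the functional and constraints are affine. Outside this class one looks for further necessary conditions that come as close as possible to sufficient ones. Such pairs of conditions are known under the strengthened Legendre condition /2/, and for control-affine problems with one control and one state constraint /3/. An r.b.e. might seem the easiest case with several controls, since the active constraints determine the control completely. In finite dimensions the analogous point, a nondegenerate vertex with positive multipliers, is always a strict local minimum.

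We first isolate the quantities on which optimality depends. Along an r.b.e. put $D=-GF$ and define the $s\times s$ matrix $M$ by

$$z'Mv=\sum_{j=1}^s(D^{-1}v)_j\;\psi\,(f_j)_x\,FD^{-1}z.\tag{1.7}$$

Its skew-symmetric part is, up to a factor and a change of basis, the Goh matrix $(\psi[f_i,f_j])$ of /4/. The quadruple $\pi(t)=(D,\bar u,m,M)(t)$ lies in the set

$$\mathcal P=\{(D,\bar u,m,M):\ \det D\ne0,\ \bar u\in\operatorname{int}U,\ m>0\}.$$

For a fixed $\pi\in\mathcal P$ let $W=D(U-\bar u)$, so that $0\in\operatorname{int}W$. A *loop* is a Lipschitz curve $z(\cdot)\ge0$, defined on any compact interval, which begins and ends at $0$ and satisfies $\dot z\in W$ almost everywhere. Put

$$\Lambda_\pi(z)=\int z'(m+M\dot z)\,dt.$$

Let $\Omega$ be the set of $\pi\in\mathcal P$ such that $\Lambda_\pi\ge0$ on all loops. Let $\Omega^\circ$ be the set of $\pi\in\mathcal P$ such that $\Lambda_\pi(z)\ge\delta\int|z|\,dt$ on all loops, for some $\delta>0$.

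<u>Lemma 1</u>. The set $\Omega^\circ$ is open, and $\Omega$ is its closure in $\mathcal P$. Moreover, for $\pi\in\Omega^\circ$ there are $\varepsilon,\delta,C>0$ such that

$$\int_a^b z'(\tilde m+\tilde M\dot z)\,dt\ \ge\ \delta\int_a^b|z|\,dt-C\big(|z(a)|^2+|z(b)|^2\big)\tag{1.8}$$

whenever $z\ge0$, $\dot z\in(1+\varepsilon)W$, and the functions $\tilde m(t),\tilde M(t)$ stay within $\varepsilon$ of $m,M$.

<u>Proof</u>. Join the ends of $z$ to the origin by segments traversed at a fixed small speed. This changes the integral by $O(|z(a)|^2+|z(b)|^2)$. Slowing the resulting curve by the factor $1+\varepsilon$ makes it a loop. The slowing and the change of coefficients alter the integral by at most $O(\varepsilon)\int|z|\,dt$. This gives (1.8) for small $\varepsilon$, and (1.8) shows that $\Omega^\circ$ is open.

If $\pi\notin\Omega$, slow a loop with $\Lambda_\pi<0$ slightly. Its velocities then lie in a compact subset of $\operatorname{int}W$, so it remains a loop with negative integral for all nearby $\pi$. Thus $\Omega$ is closed. Finally, replacing $m$ by $m+\delta\mathbf 1$ takes $\Omega$ into $\Omega^\circ$. ∎

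<u>Theorem 1</u>. Every r.b.e. is a strict weak local minimum. If $\pi(t)\in\Omega^\circ$ for all $t$, it is a strict strong local minimum. If $\pi(\tau)\notin\Omega$ for some $\tau$, it is not an $L_1$-local minimum.

<u>Proof</u>. Take an admissible process with $\delta x=x-\bar x$ small in the uniform norm $\|\cdot\|$. Put $\delta u=u-\bar u$ and $z=-g(x,t)\ge0$. With all matrices evaluated on the r.b.e.,

$$z=-G\,\delta x+O(|\delta x|^2),\qquad \dot z=D\,\delta u+O(|\delta x|).$$

The matrix $I+FD^{-1}G$ annihilates $F$. Therefore $\eta=(I+FD^{-1}G)\delta x$ satisfies

$$\dot\eta=O(|\delta x|),\qquad \delta x=\eta+FD^{-1}z+O(|\delta x|^2),\tag{1.9}$$

and Gronwall's inequality gives

$$|\delta x(t)|\le C\Big(|z(t)|+\int_{t_0}^{t_1}|z|\,dt\Big).\tag{1.10}$$

By (1.5),

$$\frac d{dt}(\psi\,\delta x)=m'z+\sum_j\delta u_j\,\psi(f_j)_x\,\delta x+O(|\delta x|^2).$$

Substitute $\delta u=D^{-1}\dot z+O(|\delta x|)$ and (1.9) in the sum. Up to $O(|\delta x|^2)$, the result is $z'M\dot z$ plus a term bilinear in $\dot z$ and $\eta$. Integrate the latter by parts and use (1.9), (1.10) and the terminal condition in (1.5). We obtain

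$$\varphi(x(t_1))-\varphi(\bar x(t_1))=\lambda'z(t_1)+\int_{t_0}^{t_1} z'(m+M\dot z)\,dt+O\big(\|\delta x\|\,N(z)\big),\tag{1.11}$$

where $N(z)=|z(t_1)|+\int|z|\,dt$. By (1.10), $N(z)$ vanishes only for the r.b.e. itself.

If $\delta u$ is uniformly small, then $m+M\dot z\ge m/2$. This proves the first assertion.

Suppose that $\pi(t)\in\Omega^\circ$ for all $t$. By compactness there is $h>0$ such that, for small $\|\delta x\|$, inequality (1.8) holds on every interval of length at most $2h$, with the coefficients $m(t),M(t)$ and common constants $\delta,C$. Decrease $h$ so that $[t_0,t_1]$ splits into cells of length $h$, and choose in each cell a point where $|z|$ is least. The sum of $|z|^2$ over these points is at most $h^{-1}\|z\|\int|z|\,dt$. They cut $[t_0,t_1]$ into intervals of length at most $2h$. Sum (1.8) over these intervals and recall that $z(t_0)=0$ and $\lambda>0$. For small $\|\delta x\|$, the right side of (1.11) is then at least a positive multiple of $N(z)$.

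Suppose finally that $\pi(\tau)\notin\Omega$. Since $\Omega$ is closed, we may take $\tau<t_1$. Choose a loop $z$, starting at time $0$, with $\Lambda_{\pi(\tau)}(z)<0$ and with velocities in a compact subset of $\operatorname{int}W(\tau)$. Extend it by zero and put $z_\rho(t)=\rho z((t-\tau)/\rho)$. For small $\rho$ the equation

$$-g_t-Gf(x,u,t)=\dot z_\rho(t)$$

defines a feedback with values in $U$ near $\bar x$. The resulting process has $-g=z_\rho$, and both $\|\delta x\|$ and $\|\delta u\|_{L_1}$ are $O(\rho)$. By (1.11), its increment is $\rho^2\Lambda_{\pi(\tau)}(z)+O(\rho^3)<0$. ∎

An inequality over closed curves that involves the whole control set appears in Dmitruk's theory of singular extremals without state constraints /5/, with a cubic term in the integrand. Here Theorem 1 serves to reduce the question to the study of the finite-dimensional set $\Omega$.

## 2. Bilinear Problem

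For $\pi\in\mathcal P$ take the problem

$$\mathbf 1'z(1)+\int_0^1z'(m+M\dot z)\,dt\to\inf,\qquad \dot z=D(u-\bar u),\quad z(0)=0,\quad u\in U,\quad z\ge0.\tag{2.1}$$

It has the form (1.1)–(1.3) for any $n>s$: the integral is one more coordinate, and the remaining coordinates are constant. The process $z=0$, $u=\bar u$ is an r.b.e. with $\pi(t)\equiv\pi$ and $\lambda=\mathbf 1$. Only the term $z'M\dot z$ separates (2.1) from the linear class of /1/.

<u>Lemma 2</u>. If $\pi\in\Omega$, the process $z=0$ is a strong local minimum in (2.1). Otherwise it is not an $L_1$-local minimum.

<u>Proof</u>. Let $\pi\in\Omega$. Close an admissible trajectory by a segment from $z(1)$ to $0$. This shows that the functional is at least $|z(1)|-C|z(1)|^2$, which is nonnegative for small $z(1)$. The second assertion is contained in Theorem 1. ∎

Adding $\int z'z\,dt$ to the functional makes the minimum strict in the first case and does not affect the second.

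<u>Example</u>. Let $s=2$, $W=[-1,1]^2$, and let the integrand be $z_1+z_2+\kappa z_1\dot z_2$. The maximum principle holds for every $\kappa$, and the Goh matrix vanishes only for $\kappa=0$. Nevertheless $\pi\in\Omega$ exactly when $|\kappa|\le3$. To see this, put

$$A(z)=\begin{cases}(z_1-3z_2,\ 4z_2),&3z_2\le z_1,\\ (-4z_1,\ 3z_1-z_2),&3z_1\le z_2,\\ \tfrac12(z_1-3z_2,\ 3z_1-z_2)&\text{otherwise.}\end{cases}$$

This field is continuous on the quadrant, has curl $3$, and satisfies $|A(z)|=z_1+z_2$. Hence on every loop

$$3\Big|\int z_1\dot z_2\,dt\Big|=\Big|\int A(z)\dot z\,dt\Big|\le\int(z_1+z_2)\,dt.$$

Both sides equal $18$ on the pentagon $(0,0),(2,0),(3,1),(1,3),(0,2)$, traversed at full speed in either direction.

In higher dimensions a loop can carry out a computation. By an *automaton* $\mathfrak A$ we mean column-stochastic $d\times d$ matrices $P_1,\dots,P_r$, a probability vector $\beta$, and a row $c\in[-1,1]^d$, such that $c_d=-1$ and $P_\sigma e_d=e_d$ for all $\sigma$. Here $e_i$ are the coordinate vectors. The automaton is *safe* if

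$$cP_{\sigma_k}\cdots P_{\sigma_1}\beta\le0\quad\text{for all }k\ge0\text{ and all }\sigma_1,\dots,\sigma_k.\tag{2.2}$$

<u>Theorem 2</u>. Let $s\ge3(r+1)d+5$. To each automaton with these $r,d$ one can assign $\pi(\mathfrak A)\in\mathcal P$ so that

$$\pi(\mathfrak A)\in\Omega\iff\mathfrak A\text{ is safe}.$$

The entries of $\pi(\mathfrak A)$ are continuous rational functions, with rational coefficients, of the entries of $\mathfrak A$. Moreover $D$ and $\bar u$ do not depend on $c$, while $m$ and $M$ are affine in $c$.

<u>Proof</u>. *Step 1. Registers and operations.* Take a directed graph with nodes $X,Y_1,\dots,Y_r,Z$ and arrows

$$X\to Y_\sigma,\qquad Y_\sigma\to Z,\qquad Z\to X.$$

Each arrow $a\to b$ carries a matrix $P_{ab}$. It is $P_\sigma$ on $X\to Y_\sigma$ and the identity on the other arrows. Each node $a$ holds a register $\xi_a\in R^d_+$. Together the registers form a vector $\xi\in R^p_+$, where $p=(r+2)d$. The *mass* $|\xi_a|$ of a register is a linear function on this orthant.

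An *operation* consists of a velocity $w\in R^p$ and a linear price $\ell(\xi)$. There are three kinds.

- *Transfer*, one for each arrow $a\to b$ and each $i\le d$. Its velocity is $-e_i$ in register $a$ and $\frac12P_{ab}e_i$ in register $b$. Its price is $9$ times the mass outside $a$ and $b$.
- *Input*. Its velocity is $\beta$ in register $X$. Its price is $0$.
- *Output*. Its velocity is $e_d$ in register $X$. Its price is the mass outside $X$ minus $\frac12c\,\xi_X$.

This gives $(2r+1)d+2$ operations. Add operations with zero velocity and zero price until their number $q$ satisfies $p+q+3=s$. Denote the operations by $(w_j,\ell_j)$.

*Step 2. The control problem.* The state is

$$z=(\xi,y,\tau_1,\tau_2,\zeta)\in R^p\times R^q\times R^3.$$

Each of the $s$ controls $u_j$ is given a velocity $v_j$ in the variables $(\xi,y,\tau_1,\tau_2)$ and a linear price $k_j(z)$:

$$\begin{array}{lll}
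\text{control}&\text{velocity}&\text{price}\\ \hline
\text{operation }j\le q&(w_j,\ e_j,\ 0,\ 0)&\ell_j(\xi)\\
\text{fill }i\le p&(e_i,\ 0,\ 0,\ 0)&2|\xi|\\
\text{start}&(0,\ 0,\ 1,\ 0)&|y|+\tau_2\\
\text{pass}&(0,\ 0,\ -1,\ 1)&0\\
\text{clear}&(-w_*,\ -\mathbf 1,\ 0,\ -1)&4s|\xi|+\tau_1
\end{array}$$

Here $w_*=\sum_jw_j+\sum_ie_i$, so $|w_*|\le2s$. The dynamics and the integrand are

$$\frac d{dt}(\xi,y,\tau_1,\tau_2)=\sum_ju_jv_j,\qquad \dot\zeta=\sum_ju_j-1,\qquad \zeta+\sum_ju_jk_j(z).\tag{2.3}$$

The first $s-1$ velocities are linearly independent, and the sum of all $s$ is zero. Hence the dynamics has the form $\dot z=D(u-\bar u)$, with $\bar u=\mathbf 1/s$ and $\det D\ne0$. Substituting $u=\bar u+D^{-1}\dot z$ brings the integrand to the form $z'(m+M\dot z)$, where

$$m'z=\zeta+\frac1s\sum_jk_j(z).$$

Every coordinate other than $\zeta$ occurs with a positive coefficient in some price. Negative coefficients occur only in the output price. They are at least $-\frac12$, and the fill prices outweigh them. Thus $m>0$. This defines $\pi(\mathfrak A)$, and its dependence on $\mathfrak A$ is as stated.

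*Step 3. A potential for a safe automaton.* Assume (2.2). Let $\Gamma$ be the closure of the set of rows $cP_{\sigma_k}\cdots P_{\sigma_1}$, $k\ge0$. Every $\gamma\in\Gamma$ satisfies

$$\gamma\in[-1,1]^d,\qquad \gamma e_d=-1,\qquad \gamma\beta\le0,\qquad \gamma P_\sigma\in\Gamma.\tag{2.4}$$

For a node $h$ and $\gamma\in\Gamma$ define the linear form

$$L_{h,\gamma}(\xi)=\gamma\xi_h+\frac12\sum_{a\to h}\gamma P_{ah}\xi_a-2\sum_{a\ne h,\ a\not\to h}\mathbf 1'\xi_a .$$

Let $V(\xi)$ be the maximum of these forms and the zero form. All their coefficients lie in $[-2,1]$. Hence $V$ is Lipschitz, and $0\le V(\xi)\le|\xi|$ on the orthant.

We claim that for every $\xi\ge0$, every form $L$ attaining the maximum at $\xi$, and every operation,

$$V(\xi)\,L(w_j)\le\ell_j(\xi).\tag{2.5}$$

For the input, $L(w_j)\le0$ by (2.4), and the price is zero.

For the output, $L_{h,\gamma}(w_j)$ equals $-1$, $-\frac12$ or $-2$ according as $h$ is $X$, $Y_\sigma$ or $Z$. So the left side of (2.5) is at most $-V/2$, and this also holds when $V=0$. If $\mu$ is the mass outside $X$, then $V\ge L_{X,c}(\xi)\ge c\,\xi_X-2\mu$. Hence $-V/2\le\mu-\frac12c\,\xi_X$, as required.

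For a transfer along $a\to b$, let $\mu$ be the mass outside $a$ and $b$. We may assume that $V>0$ and $L=L_{h,\gamma}$. The graph consists of three cyclically ordered layers, so the following four cases are exhaustive and do not overlap.

1. $h=b$. Then $L(w_j)=0$.

2. $h\ne b$, and either $h=a$ or $a\to h$. Register $b$ has coefficients $-2$ and contributes $-1$ to $L(w_j)$. Register $a$ contributes at most $1$. So $L(w_j)\le0$.

3. $b\to h$. Register $a$ has coefficients $-2$. With $\tilde\gamma=\gamma P_{bh}\in\Gamma$ we have
$$V=L(\xi)\le\tfrac12\tilde\gamma\xi_b-2|\xi_a|+\mu,\qquad V\ge L_{b,\tilde\gamma}(\xi)\ge\tilde\gamma\xi_b-\tfrac12|\xi_a|-2\mu .$$
Eliminating $\tilde\gamma\xi_b$ gives $V\le4\mu$. Since $L(w_j)\le2+\frac14$, we get $VL(w_j)\le9\mu$.

4. $h\notin\{a,b\}$, and neither $a\to h$ nor $b\to h$. Both registers have coefficients $-2$. Then $V\le\mu$ and $L(w_j)=1$.

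This proves (2.5).

*Step 4. A safe automaton gives $\pi\in\Omega$.* Take any loop. Let $t$ be a point where $\xi(\cdot)$ and $V(\xi(\cdot))$ are differentiable, and let $L$ attain the maximum at $\xi(t)$. The nonnegative function $V(\xi(\cdot))-L(\xi(\cdot))$ vanishes at $t$. Therefore

$$\frac d{dt}\,\frac{V^2}2=V\,L(\dot\xi).$$

The right side is linear in $u\ge0$, and the coefficient of each $u_j$ is at most $k_j(z)$. For the operations this is (2.5). For fill and clear it follows from $V\le|\xi|$ and $|L(w)|\le2|w|$. Start and pass do not move $\xi$ and have nonnegative prices. Since $\zeta\ge0$, the integrand in (2.3) is at least $\frac d{dt}V^2/2$. As $V(0)=0$, the integral over the loop is nonnegative.

*Step 5. An unsafe automaton gives $\pi\notin\Omega$.* Suppose that (2.2) fails for a word $\sigma_1,\dots,\sigma_k$. We construct a loop on which $\sum u_j=1$, so that $\zeta\equiv0$. Until the last stage, one control at a time equals $1$.

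Use start for time $T=8$ and then pass for time $T$. This costs nothing and gives $\tau_1=0$, $\tau_2=T$. Use the input for time $1$, so that $\xi_X=\beta$.

A *round* with letter $\sigma$ consists of transfers along $X\to Y_\sigma\to Z\to X$, each register being emptied completely before the next arrow is used. It costs nothing, lasts $\frac74|\xi_X|$, and replaces $\xi_X$ by $\frac18P_\sigma\xi_X$.

Perform the rounds $\sigma_1,\dots,\sigma_k$. Then $\alpha=c\,\xi_X$ lies in $(0,1]$. Use the output for time $\alpha$. Its cost is

$$-\frac12\int_0^\alpha(\alpha-t)\,dt=-\frac{\alpha^2}4 .$$

Perform $l$ further rounds with any letters. Now $|\xi|\le2\cdot8^{-l}$. The total time spent on operations is at most $1+2+1+4=T$, whatever $l$ is.

Let $T_j\le T$ be the time for which control $j$ has been used, and put $S=\sum_j(T-T_j)$, so that $T\le S\le sT$. Apply the constant control $u_j=(T-T_j)/S$ for time $S$. At the end every control has integral $T$. Since $\sum v_j=0$, the state returns to $0$. It does so along a straight segment, which lies in the orthant.

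On this segment the start control is zero and $\tau_1=0$. Only the prices of $\xi$ contribute, so the cost of the segment is $O(8^{-l})$. For large $l$ the integral over the whole loop is negative. ∎

Threshold questions such as (2.2) come from the theory of probabilistic automata /6/. Blondel and Tsitsiklis /7/ used them to prove undecidability for products of matrices. Gamarnik and Katz /8/ simulated computations by motion along the faces of an orthant, in a stability problem. In the present setting the intended motions cannot be imposed, since every small velocity is available. The potential $V$ shows that no departure from them is profitable, and Step 2 makes the extremal regular.

## 3. Universality Theorem

A *rational family* is a family of problems (2.1), indexed by $\theta\in Q=[-1,1]^k$, with the following properties: $D$ and $\bar u$ are fixed and rational, $m(\theta)$ and $M(\theta)$ are affine with rational coefficients, and $m(\theta)>0$ on $Q$. Its *optimality set* consists of those $\theta\in Q$ for which the r.b.e. $z=0$ is a strong local minimum. By Lemma 2, $L_1$-local minima give the same set.

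<u>Theorem 3</u>. A set $K\subset Q$ is the optimality set of a rational family, for some $s$, if and only if it is the set of solutions in $Q$ of a recursively enumerable system of non-strict linear inequalities with rational coefficients.

In particular, every compact convex subset of $Q$ with a computable support function is an optimality set.

<u>Proof</u>. *Necessity.* By Lemma 2, the optimality set is defined by the inequalities $\Lambda_{\pi(\theta)}(z)\ge0$, one for each loop. It is enough to use polygonal loops with rational vertices reached at rational times. Indeed, extend a loop by zero to an interval with rational ends and multiply it by $1-\varepsilon$. Interpolate it on a fine uniform grid, and then move the interior vertices slightly to nonnegative rational points. The result is a loop, and $\Lambda_\pi$ is continuous under uniform convergence with bounded derivatives. These polygonal loops can be enumerated, and each gives a computable rational linear inequality for $\theta$.

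*Sufficiency.* Put $\theta_0=1$ and write the given inequalities as

$$\sum_{i=0}^k(a_i-b_i)\theta_i\le0,\qquad (a,b)\in\mathcal E,$$

where $\mathcal E$ is a recursively enumerable set of tuples of nonnegative integers. By the Davis–Putnam–Robinson–Matiyasevich theorem /9/, there is a polynomial $H(a,b,\omega)$ with integer coefficients such that $(a,b)\in\mathcal E$ exactly when $H(a,b,\omega)=0$ for some tuple $\omega$ of nonnegative integers. Write $\nu=(a,b,\omega)\in\mathbb Z_+^r$ and put

$$R_\theta(\nu)=\sum_{i=0}^k(a_i-b_i)\theta_i-H(\nu)^2\sum_{i=0}^k(a_i+b_i).$$

If $H(\nu)\ne0$, then $R_\theta(\nu)\le0$ for all $\theta\in Q$. Consequently, for $\theta\in Q$,

$$\theta\in K\iff R_\theta(\nu)\le0\ \text{ for all }\nu\in\mathbb Z_+^r.\tag{3.1}$$

Let $\chi(\nu)$ be the column of all monomials in $\nu$ up to the degree of $R$. By the binomial formula, $\chi(\nu+e_\sigma)=B_\sigma\chi(\nu)$ with nonnegative integer matrices $B_\sigma$. Also $R_\theta(\nu)=\hat c(\theta)\chi(\nu)$, where the row $\hat c$ is affine in $\theta$. Choose an integer $C$ exceeding all column sums of the $B_\sigma$ and all absolute values of the entries of $\hat c$ on $Q$.

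Complete the matrices $B_\sigma/C$ to stochastic matrices $P_\sigma$ by adding two absorbing states. The first receives the missing mass of each column, and the second receives nothing. Put

$$\beta=(\chi(0),0,0),\qquad c(\theta)=(\hat c(\theta)/C,\ 0,\ -1).$$

This is an automaton, since $\chi(0)$ is a coordinate vector. If a word contains each letter $\sigma$ exactly $\nu_\sigma$ times, the left side of (2.2) equals $C^{-|\nu|-1}R_\theta(\nu)$. By (3.1), the automaton is safe exactly for $\theta\in K$. Theorem 2 and Lemma 2 now give the required family. ∎

The representation of polynomials by matrix products used here is a standard device; see /10/.

<u>Corollary</u>. There is a rational family with two parameters for which the set of rational $\theta$ giving a strong local minimum is not recursively enumerable. Thus no algorithm decides whether the r.b.e. is a strong local minimum, although the control system, the constraints and the extremal are fixed. Nor can any sound system of finite, algorithmically verifiable certificates cover all the optimal cases.

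<u>Proof</u>. Let $E\subset\{2,3,\dots\}$ be recursively enumerable and not recursive. For each $j\in E$ impose the inequality

$$\theta_2-\Big(\frac1{j-1}+\frac1{j+1}\Big)\theta_1+\frac1{j^2-1}\ge0 .$$

At $\theta=(1/i,1/i^2)$, $i\ge2$, the left side is $\big(\frac1i-\frac1{j-1}\big)\big(\frac1i-\frac1{j+1}\big)$, which is negative exactly for $i=j$. So this point satisfies the whole system exactly when $i\notin E$. Apply Theorem 3. ∎

For comparison, checking local optimality in finite-dimensional quadratic programming is NP-hard /11/, but it is decidable, and it is trivial at a nondegenerate vertex with positive multipliers.

## 4. Algebraic Unsolvability Theorem

None of the points $\pi(\mathfrak A)$ lies in $\Omega^\circ$: start, pass and the straight return to the origin form a nonzero loop of zero cost. One could therefore still hope for explicit conditions that settle all cases outside a nowhere dense set. We now exclude this for pointwise conditions of the usual kinds.

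Fix $n$, $s$ and an order $N\ge1$. Let $\mathcal J$ be the set of pairs consisting of an $N$-jet of $(f_0,\dots,f_s,g)$ at a point $(x,t)$ and a row $\psi$, subject to

$$g=0,\qquad\det GF\ne0,\qquad\bar u\in\operatorname{int}U,\qquad\psi F=0,\qquad m>0.$$

Here $\bar u$ and $m$ are given by (1.4) and (1.6). The set $\mathcal J$ is semialgebraic. Every r.b.e. traces a curve in $\mathcal J$, and $\pi(t)$ is the image of this curve under a continuous map $\Phi:\mathcal J\to\mathcal P$.

A *test* is a subset $\mathcal T\subset\mathcal J$. An r.b.e. *passes* it at time $t$ if its curve is in $\mathcal T$ at that time.

Fix any o-minimal expansion of the real field. A test is *tame* if it is definable in that structure in a neighbourhood of each point of $\mathcal J$. For a suitable structure this covers all semialgebraic and subanalytic tests. It also covers tests written with polynomials, exponentials, logarithms and finitely many quantifiers over real numbers /12, 13/. Thus any finite list of polynomial conditions on the quantities $\psi[f_i,f_j]$, $\psi[f_i,[f_j,f_l]]$, and so on, and on the derivatives of $g$ and $m$, is a tame test.

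We use three standard facts /12/. First-order constructions preserve definability. A definable subset of the line is a finite union of points and intervals. A definable set is a finite union of locally closed cells, so its boundary relative to any set containing it is nowhere dense there.

<u>Theorem 4</u>. Let $s\ge23$, $n>s$ and $N\ge1$. For every tame test there is a problem (1.1)–(1.3) with an r.b.e. having one of the following properties:

(a) it passes the test at every time, and is not an $L_1$-local minimum;

(b) it fails the test at every time, and is a strict strong local minimum.

An r.b.e. with the same property exists after every sufficiently small $C^{N+1}$ perturbation of $f_0,\dots,f_s,g,\varphi$, from every sufficiently close initial point satisfying $g(x^0,t_0)=0$.

If the test is a necessary condition, (b) is impossible, so the test accepts nonoptimal extremals on an open set of problems. If it is a sufficient condition, (a) is impossible, so it misses strict minima on an open set of problems.

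<u>Proof</u>. *Step 1. The set $\Phi^{-1}(\Omega)$ is not tame.* Take $r=1$, $d=3$, so that $3(r+1)d+5=23$. For $(\vartheta,a)\in[0,1]^2$ take the automaton

$$P_1=\frac1{1+\vartheta}\begin{pmatrix}1&0&0\\ \vartheta&1&0\\ 0&\vartheta&1+\vartheta\end{pmatrix},\qquad\beta=e_1,\qquad c=(a-1,\ 1,\ -1).$$

Here $cP_1^k\beta=(a+2k\vartheta)(1+\vartheta)^{-k}-1$. So the automaton is safe exactly when

$$a\le A(\vartheta)=\min_{k\ge0}A_k(\vartheta),\qquad A_k(\vartheta)=(1+\vartheta)^k-2k\vartheta .\tag{4.1}$$

We have

$$A_{k+1}(\vartheta)-A_k(\vartheta)=\vartheta\big((1+\vartheta)^k-2\big).\tag{4.2}$$

For $\vartheta>0$ the minimum is therefore attained at the least $k$ with $(1+\vartheta)^k\ge2$. It follows that $A(\vartheta)\to2-2\ln2\in(0,1)$ as $\vartheta\to+0$. At $\vartheta_k=2^{1/k}-1$ the minimum passes from $A_{k+1}$ to $A_k$, and the difference (4.2) has a simple zero. Hence, near $+0$, the function $A$ fails to be differentiable exactly at the points $\vartheta_k$.

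Assign to $(\vartheta,a)$ the point of $\mathcal J$ given, at $t=0$, by the r.b.e. of problem (2.1) with $\pi=\pi(\mathfrak A)$. This is a continuous semialgebraic map of a compact square. By Theorem 2, the preimage of $\Phi^{-1}(\Omega)$ under it is the set (4.1). If $\Phi^{-1}(\Omega)$ were tame, this preimage would be definable, by compactness. Then $A$ would be definable near $+0$, and so would its set of points of nondifferentiability. That set is infinite and contains no interval, which is a contradiction.

*Step 2. The set $\Phi^{-1}(\Omega)$ is the closure of $\Phi^{-1}(\Omega^\circ)$.* It is closed by Lemma 1. Take one of its points. Since $m>0$, we have $\psi\ne0$, so there is a vector $e$ with $\psi e=1$. Replace $f_0$ by $f_0-\delta(\mathbf 1'g)e$. By (1.4), (1.6) and (1.7), this leaves $D,\bar u,M$ unchanged and replaces $m$ by $m+\delta\mathbf 1$. The new point lies in $\Phi^{-1}(\Omega^\circ)$ for every $\delta>0$.

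*Step 3. The test errs on an open subset of $\mathcal J$.* With closures and interiors taken in $\mathcal J$, the sets

$$\mathcal U_a=\operatorname{int}\mathcal T\setminus\Phi^{-1}(\Omega),\qquad \mathcal U_b=\Phi^{-1}(\Omega^\circ)\setminus\operatorname{cl}\mathcal T$$

are open. Suppose that both are empty. Since the boundary of $\mathcal T$ is nowhere dense, we get

$$\Phi^{-1}(\Omega^\circ)\subset\operatorname{cl}\operatorname{int}\mathcal T\subset\Phi^{-1}(\Omega).$$

By Step 2, $\Phi^{-1}(\Omega)=\operatorname{cl}\operatorname{int}\mathcal T$. This set is tame, contrary to Step 1. So one of the two open sets, say $\mathcal U$, is nonempty.

*Step 4. Realization.* Take a point of $\mathcal U$ and denote its base point by $(x^1,t_1)$. Choose polynomials $f_0,\dots,f_s,g$ with the prescribed jet. Put $\varphi(x)=(\psi-\mathbf 1'G)x$, with $\psi$ and $G$ evaluated at that point, so that $\lambda=\mathbf 1$.

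Integrate (1.2) with the feedback (1.4), together with (1.5) and (1.6), backwards from $t_1$. On a short interval $[t_0,t_1]$ this gives an r.b.e. whose curve lies in $\mathcal U$. Its initial point is taken as $x^0$.

After a perturbation of the stated kind, the feedback (1.4) again keeps $g=0$. The trajectory, the multipliers and the curve in $\mathcal J$ change by uniformly small amounts. So the new process is an r.b.e. whose curve also lies in $\mathcal U$. Theorem 1 gives (a) if $\mathcal U=\mathcal U_a$, and (b) if $\mathcal U=\mathcal U_b$. ∎

The notion of algebraic unsolvability of a local problem is due to Arnold /14/, who established it for Lyapunov stability. There the obstruction is confined to degenerate jets, and the linear part decides the question on an open dense set. In Theorem 4 the undecided set has interior at every order $N$. The closest result of this type known to us is Kozyakin's theorem /15/ on the stability of desynchronized linear systems.

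For $s=1$ the term $zM\dot z$ is a total derivative, so $\Omega^\circ=\mathcal P$ and every r.b.e. is a strict strong local minimum. The bound $23$ is not claimed to be the least possible, and the cases $2\le s\le22$ are not settled here.
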